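\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{The Price of One Concave Function: Exact Convergence Rates of\\
Composite Proximal Alternating Linearized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CPALM method minimizes $f(x)+\phi(\psi(y))+H(x,y)$, where $H$ is smooth, $\psi$ is convex, and $\phi$ is concave and increasing. Its general theory gives square summable steps, and it gives convergence under the Kurdyka--{\L}ojasiewicz (KL) property. We ask what happens when $f+H$ is convex, so that the scalar function $\phi$ is the only source of nonconvexity. We show that the stationarity residuals of a bounded run then belong to $\ell^{3/2}$, with a dimension-free bound. Conversely, every decreasing sequence in $\ell^{3/2}$ is, up to a constant factor, a lower bound for the residuals of some run. The worst-case complexity is therefore $\Theta(\eps^{-3/2})$. If $f+H$ is uniformly convex of order $p$, the exact exponent is $(3p-4)/(2p-2)$, and the iterates converge without any KL assumption. Their length is finite for $p=2$ and can be infinite for each $p>2$. Under convexity alone they can fail to converge.
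\end{abstract}

\section{Introduction}
We study the two-block problem
\begin{equation}\label{prob}
\min_{x\in\R^n,\;y\in\R^m}F(x,y):=f(x)+(\phi\circ\psi)(y)+H(x,y),
\end{equation}
where $f$ is proper and lower semicontinuous, $H$ is smooth, $\psi$ is convex and nonnegative, and $\phi$ is a concave increasing function of one real variable.

The PALM method of Bolte, Sabach and Teboulle \cite{PALM} takes one proximal gradient step in each block, so it needs the proximal map of $\phi\circ\psi$. Reweighting methods \cite{ODBP,RW} avoid this map by replacing $\phi$ with a tangent line. Yashtini \cite{Y} combined the two ideas in the variable metric method CPALM. She proved that the steps of a bounded run $z^k=(x^k,y^k)$ are square summable and control the residuals
\[
\rho_k:=\dist\big(0,\partial F(z^k)\big).
\]
Hence $\rho_k\le\eps$ occurs within $O(\eps^{-2})$ iterations. She also proved that the run has finite length when $F$ has the KL property.

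The exponent $2$ is the usual one in nonconvex first-order optimization. It cannot be lowered for gradient descent \cite{CGT}, and it is also the known exponent for difference-of-convex methods \cite{AKZ,KW}. For smooth convex problems, the estimates of \cite{BT} for block gradient methods lead to the exponent $1$. Some hypothesis such as KL is needed for convergence in general \cite{AMA}, and even convex functions can lack the KL property \cite{BDLM,BP}.

In this work we assume that $h:=f+H$ is convex, as it is for a least squares data term with a quadratic coupling. All the nonconvexity in \eqref{prob} then passes through the single number $\psi(y)$. A least squares term plus the logarithm of a convex regularizer is an example; it arises when an unknown regularization parameter is integrated out \cite{OBF}. Our question is the following.
\begin{quote}
\emph{How much does one concave scalar function slow CPALM down, and is the KL property still needed?}
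\end{quote}
The answer is summarized below. In each row the steps and the residuals belong to $\ell^r$.
\begin{center}
\begin{tabular}{lccl}
\toprule
$f+H$ & $r$ & complexity & bounded runs\\
\midrule
strongly convex & $1$ & $\Theta(\eps^{-1})$ & converge, finite length\\
uniformly convex, $2<p<\infty$ & $\frac{3p-4}{2p-2}$ & $\Theta(\eps^{-r})$ & converge, length may be infinite\\
convex & $3/2$ & $\Theta(\eps^{-3/2})$ & may fail to converge\\
\bottomrule
\end{tabular}
\end{center}
The positive results (Theorems \ref{thm:sum} and \ref{thm:conv}) allow variable metrics and use no KL property, and the bounds do not involve the dimension. The negative results (Theorem \ref{thm:low}) use four variables, a quadratic coupling, $\psi=|\cdot|$ and identity metrics, and $\phi$ may be $\log(1+\cdot)$. Together they identify the possible slow rates exactly: a decreasing sequence is, up to a constant factor, a lower bound for the residuals of some run if and only if it belongs to $\ell^r$.

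Low-dimensional nonconvexity has been exploited before. Vavasis \cite{V} approximates global minima of quadratic programs with few negative eigenvalues by subdividing the concave directions. Hale and Raugel \cite{HR} prove convergence for smooth gradient-like systems whose linearizations at equilibria have at most one neutral direction. Our upper bound rests on the scarcity of nearly critical values, an idea due to Yomdin \cite{Yom}. We measure this scarcity by the sum of the square roots of the gaps, as Bates and Norton \cite{BN} do for critical values of functions of one variable. To our knowledge, neither the exponents above nor the convergence theorem for nonsmooth variable metric iterations has appeared before.

Section \ref{sec:pre} collects the background, and Section \ref{sec:method} states the method and the assumptions. Section \ref{sec:theory} proves the upper bounds and the convergence theorem, and gives two extensions. Section \ref{sec:low} constructs the worst-case examples, and Section \ref{sec:end} closes with open questions.

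\section{Notation and Preliminaries}\label{sec:pre}
Norms are Euclidean, $\|x\|_A^2=\langle x,Ax\rangle$, and $\succeq$ is the Loewner order. For $p\in[2,\infty]$ we put
\begin{equation}\label{r}
p'=\frac{p}{p-1},\qquad r=2-\frac{p'}2=\frac{3p-4}{2p-2},
\end{equation}
so that $p'=1$ and $r=3/2$ when $p=\infty$.

\subsection{Subdifferentials and the KL Property}
We write $\partial$ for the limiting subdifferential \cite{RocW} and call $z$ critical if $0\in\partial F(z)$. If $z^k\to z$, $F(z^k)\to F(z)$ and $\dist(0,\partial F(z^k))\to0$, then $z$ is critical. Under the assumptions of Section \ref{sec:method}, the sum rules and the chain rule of \cite{RW} give
\begin{equation}\label{sub}
\partial F(z)=\partial h(z)+\{0\}\times\phi'(\psi(y))\,\partial\psi(y),
\qquad \partial h(z)=\partial f(x)\times\{0\}+\nabla H(z).
\end{equation}

The function $F$ has the KL property at $\bar z$ if
$\varphi'(F(z)-F(\bar z))\dist(0,\partial F(z))\ge1$
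for all $z$ near $\bar z$ with $F(z)-F(\bar z)$ positive and small. Here $\varphi$ is some continuous concave function that vanishes at $0$ and is $C^1$ with $\varphi'>0$ to the right of $0$. We never assume this property.

\subsection{Facts from Convex Analysis}
If $W$ is proper, lower semicontinuous and $1$-strongly convex, and $\eta>0$, then
\[
\prox_{\eta W}(u):=\arg\min_\xi\big\{\eta W(\xi)+\tfrac12\|\xi-u\|^2\big\}
\]
is $(1+\eta)^{-1}$-Lipschitz. For $2\le p<\infty$, the function $\|\cdot\|^p$ exceeds its tangent at $v$ by at least $2^{2-p}\|\cdot-v\|^p$ \cite{N}. We also use Hoffman's bound.

\begin{lemma}{\bf (Hoffman \cite{Hof})}\label{lem:hof}
For every matrix $G$ there is a constant $C_G$ such that, for every $e$ with $\mathcal S=\{z:Gz\le e\}$ nonempty and every $z$, one has $\dist(z,\mathcal S)\le C_G\|(Gz-e)_+\|$.
\end{lemma}

\section{The Method}\label{sec:method}
\noindent{\bf CPALM \cite{Y}}
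\begin{itemize}
\item[1.] Choose $z^0=(x^0,y^0)\in\dom F$.
\item[2.] For $k=0,1,\dots$, put $\Upsilon_k=\phi'(\psi(y^k))$ and compute
\begin{align}
x^{k+1}&\in\arg\min_x\Big\{f(x)+\langle\nabla_xH(x^k,y^k),x-x^k\rangle+\frac{\alpha_k}2\|x-x^k\|_{A_k}^2\Big\},\label{xs}\\
y^{k+1}&\in\arg\min_y\Big\{\Upsilon_k\psi(y)+\langle\nabla_yH(x^{k+1},y^k),y-y^k\rangle+\frac{\beta_k}2\|y-y^k\|_{B_k}^2\Big\}.\label{ys}
\end{align}
\end{itemize}

As in \cite{Y}, we consider bounded runs. Let $\Z$ be a compact convex set of diameter at most $D$ that contains all the points $z^k$ and $(x^{k+1},y^k)$. Let $\Delta>0$ be an upper bound for $F(z^0)-\inf_\Z F$, which is finite by lower semicontinuity.

\begin{assumption}\label{a1}
\leavevmode
\begin{itemize}
\item[(i)] $f$ is proper and lower semicontinuous, and $H$ is $C^1$. The maps $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$ have Lipschitz constants $L_1(y)$ and $L_2(x)$, and $\nabla H$ is $M$-Lipschitz on $\Z$.
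\item[(ii)] $h=f+H$ is convex. Moreover, $p\in[2,\infty]$ and $\mu>0$ are such that
\begin{equation}\label{uc}
h(z')\ge h(z)+\langle d,z'-z\rangle+\frac\mu p\|z'-z\|^p
\qquad\big(z,z'\in\Z,\ d\in\partial h(z)\big).
\end{equation}
For $p=\infty$ the last term is read as $0$, so that only convexity is required.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
The function $\psi:\R^m\to[0,\infty[$ is convex and $\nu$-Lipschitz. The function $\phi:[0,\infty[\,\to\R$ is concave and differentiable, and $\phi'$ is positive and locally Lipschitz. We write $\ell$ for a Lipschitz constant of $\phi'$ on the interval $\{\psi(y):(x,y)\in\Z\}$.
\end{assumption}

\begin{assumption}\label{a3}
The matrices $A_k,B_k$ are symmetric, and there are $a,\bar m>0$ such that
\[
(L_1(y^k)+2a)I\preceq\alpha_kA_k\preceq\bar mI,\qquad
(L_2(x^{k+1})+2a)I\preceq\beta_kB_k\preceq\bar mI\qquad(k\ge0).
\]
\end{assumption}

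\begin{remark}
(i) The parameter rule of \cite{Y} satisfies Assumption \ref{a3} with $2a=\min_i(\gamma_i-1)\lambda_i^-$, in the notation used there. The two-block displays of \cite{Y} print $\nabla_yH(x^k,y^k)$ in the second step. Its descent and subgradient estimates, its multi-block method and its experiments use $\nabla_yH(x^{k+1},y^k)$, and we follow these.

(ii) Even with $p=2$, the assumptions do not imply the KL property. Take $f(x)=x^2$, $\psi(y)=|y|$, $\phi(t)=\log(1+t)$, and a strongly convex $H=H(y)$ that equals $-\phi(y)+(y-1)^6\sin\frac1{y-1}$ near $y=1$. Then $F$ has critical points that tend to $(0,1)$ and have values larger than $F(0,1)$.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
Assumptions \ref{a1}--\ref{a3} are in force in this section. We use the notation
\[
F_k=F(z^k),\qquad \delta_k=F_{k-1}-F_k,\qquad \tau(z)=\sqrt{\ell/2}\;\psi(y),\qquad\tau_k=\tau(z^k).
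\]

\subsection{Basic Properties}
The first lemma is due to \cite{Y}, following \cite{PALM}. We include the proof to fix the constants.

\begin{lemma}{\bf (Descent and subgradient bound)}\label{lem:basic}
With $b=2M+\bar m+\ell\nu^2$, we have for all $k\ge1$
\begin{equation}\label{desc}
\delta_k\ge a\|z^k-z^{k-1}\|^2,\qquad \rho_k\le b\|z^k-z^{k-1}\|.
\end{equation}
\end{lemma}
\begin{proof}
Compare the minimizers in \eqref{xs} and \eqref{ys} with $x^k$ and $y^k$, and apply the descent lemma to $H$ in each block. Adding the results gives
\[
h(z^{k+1})+\Upsilon_k\psi(y^{k+1})\le h(z^k)+\Upsilon_k\psi(y^k)-a\|z^{k+1}-z^k\|^2 .
\]
By concavity, $\phi(\psi(y^{k+1}))-\phi(\psi(y^k))\le\Upsilon_k(\psi(y^{k+1})-\psi(y^k))$. This proves the first inequality. By the optimality conditions and \eqref{sub}, there is $e\in\partial\psi(y^{k+1})$ such that the vector with components
\begin{gather*}
\nabla_xH(z^{k+1})-\nabla_xH(z^k)-\alpha_kA_k(x^{k+1}-x^k),\\
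\nabla_yH(z^{k+1})-\nabla_yH(x^{k+1},y^k)-\beta_kB_k(y^{k+1}-y^k)+(\Upsilon_{k+1}-\Upsilon_k)e
\end{gather*}
belongs to $\partial F(z^{k+1})$. Its norm is at most $b\|z^{k+1}-z^k\|$.
\end{proof}

\begin{lemma}{\bf (Convexity up to one scalar)}\label{lem:one}
For $z,z'\in\Z$ and $d\in\partial F(z)$,
\begin{equation}\label{one}
F(z')\ge F(z)+\langle d,z'-z\rangle+\frac\mu p\|z'-z\|^p-\big(\tau(z')-\tau(z)\big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $\phi'$ is $\ell$-Lipschitz,
\begin{equation}\label{tan}
\phi(\psi(y'))\ge\phi(\psi(y))+\phi'(\psi(y))\big(\psi(y')-\psi(y)\big)-\big(\tau(z')-\tau(z)\big)^2 .
\end{equation}
Decompose $d$ as in \eqref{sub}, apply the subgradient inequality for $\psi$, and add \eqref{uc}.
\end{proof}

\subsection{Summability of the Steps}
Inequality \eqref{one} says that nearly critical points with close values of $\tau$ have very close values of $F$. Since $\tau$ ranges over a bounded interval, the method can be slow only near a sparse set of values. The next lemma, which concerns real sequences only, makes this precise. It takes the place of the KL inequality.

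\begin{lemma}{\bf (Selection of values)}\label{lem:sel}
Let $F_0\ge F_1\ge\cdots\ge F_0-\Delta$ and $\delta_k=F_{k-1}-F_k$. Let the numbers $\tau_k$ lie in an interval of length $T$, and let $\omega_k\ge\delta_k$. Suppose that
\begin{equation}\label{key}
F_k-F_j\le\omega_k+(\tau_j-\tau_k)^2\qquad(1\le k<j).
\end{equation}
Then
\[
\sum_{k:\,\delta_k>0}\frac{\delta_k}{\sqrt{\omega_k}}\le7T+5\sqrt\Delta .
\]
\end{lemma}
\begin{proof}
Fix $N$ and consider the indices $k\le N$ with $\delta_k>0$; we may assume there is at least one. Go through them in order of nondecreasing $\omega_k$, and keep $k$ if $|F_k-F_i|>2\omega_k$ for every index $i$ kept earlier. Let $V$ be the set of values $F_i$ of the kept indices.

Two distinct kept indices satisfy $|F_i-F_j|>2\max\{\omega_i,\omega_j\}$. Thus \eqref{key} gives
$|F_i-F_j|\le2(\tau_i-\tau_j)^2$.
List the elements of $V$ as $u_1,\dots,u_n$ in order of increasing $\tau$. Then
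\[
\sum_{i<n}|u_{i+1}-u_i|^{1/2}\le\sqrt2\,T .
\]
Let $g_1,\dots,g_{n-1}$ be the lengths of the gaps between neighboring points of $V$ on the real line. If exactly $l$ gaps are longer than $t$, they split $V$ into $l+1$ groups. The list must change group at least $l$ times, and each change is a jump longer than $t$. Hence
\[
\#\{i:g_i>t\}\le\#\{i:|u_{i+1}-u_i|>t\}\qquad(t>0).
\]
Integrating against $dt/(2\sqrt t)$ yields $\sum_i\sqrt{g_i}\le\sqrt2\,T$.

Every index under consideration, kept or not, has $\dist(F_k,V)\le2\omega_k$. So $\dist(u,V)\le3\omega_k$ for all $u\in[F_k,F_{k-1}]$, and
\[
\sum_{k\le N,\ \delta_k>0}\frac{\delta_k}{\sqrt{\omega_k}}\le\sqrt3\int_{F_N}^{F_0}\frac{du}{\sqrt{\dist(u,V)}} .
\]
A gap of length $g$ contributes $2\sqrt{2g}$ to the integral, and the two end intervals together contribute at most $2\sqrt{2\Delta}$. The right side is therefore at most $\sqrt3\,(4T+2\sqrt{2\Delta})\le7T+5\sqrt\Delta$. Now let $N\to\infty$.
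\end{proof}

\begin{theorem}{\bf (Summability and complexity)}\label{thm:sum}
Put $\Gamma=\mu^{1-p'}$ if $p<\infty$ and $\Gamma=D$ if $p=\infty$, and let
\[
K=\max\big\{\Delta^{1-p'/2},\ \Gamma\,(b/\sqrt a)^{p'}\big\},\qquad
C_*=5a^{-r/2}\sqrt K\,\big(\sqrt\ell\,\nu D+\sqrt\Delta\big).
\]
Then
\[
\sum_{k\ge1}\|z^k-z^{k-1}\|^r\le C_*,\qquad \sum_{k\ge1}\rho_k^{\,r}\le b^rC_* .
\]
In particular, at most $b^rC_*\eps^{-r}$ indices $k\ge1$ have $\rho_k>\eps$, and on each run $\min_{1\le k\le N}\rho_k=o(N^{-1/r})$.
\end{theorem}
\begin{proof}
Apply \eqref{one} with $z=z^k$, $z'=z^j$ and a subgradient of least norm. For $1\le k<j$ this gives
\begin{equation}\label{pair}
F_k-F_j\le\rho_k\|z^j-z^k\|-\frac\mu p\|z^j-z^k\|^p+(\tau_j-\tau_k)^2 .
\end{equation}
The first two terms on the right add up to at most $\Gamma\rho_k^{p'}$. This follows from Young's inequality if $p<\infty$, and from $\|z^j-z^k\|\le D$ if $p=\infty$. By \eqref{desc}, $\rho_k\le b\sqrt{\delta_k/a}$. Hence \eqref{key} holds with
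\begin{equation}\label{omega}
\omega_k=K\delta_k^{p'/2},
\end{equation}
and $\omega_k\ge\delta_k$ because $\delta_k\le\Delta$. Since $1-p'/4=r/2$, Lemma \ref{lem:sel} with $T=\sqrt{\ell/2}\,\nu D$ gives
\[
\sum_k\delta_k^{r/2}\le5\sqrt K\big(\sqrt\ell\,\nu D+\sqrt\Delta\big).
\]
Both sums in the statement are now bounded by means of \eqref{desc}. Finally, $\min_{1\le k\le N}\rho_k^r\le\frac2N\sum_{k\ge N/2}\rho_k^r$, and the last sum tends to $0$.
\end{proof}

\subsection{Convergence to Critical Points without the KL Property}
For $p=2$ we have $r=1$, so Theorem \ref{thm:sum} already bounds the length. For $p>2$ the length can be infinite (Corollary \ref{cor:exact}), and convergence needs another argument. The idea is that an oscillating run would itself supply a {\L}ojasiewicz inequality that rules out the oscillation.

\begin{theorem}{\bf (Convergence)}\label{thm:conv}
If $p<\infty$, then $\{z^k\}$ converges to a critical point of $F$. If $p=2$, its length is at most $C_*$.
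\end{theorem}
\begin{proof}
Let $F_*=\lim F_k$ and $g_k=F_k-F_*$. By \eqref{desc},
\begin{equation}\label{taustep}
|\tau_k-\tau_{k-1}|\le\nu\sqrt{\ell\delta_k/(2a)}\longrightarrow0 .
\end{equation}
We first show that $\{\tau_k\}$ converges. Otherwise, by \eqref{taustep}, its cluster points form an interval $I$ of positive length. Take $k\ge1$ with $\tau_k\in I$ and $\delta_k>0$. In \eqref{key}, with $\omega_k$ from \eqref{omega}, let $j\to\infty$ along a subsequence on which $\tau_j\to\tau_k$. We get $g_k\le\omega_k$, and so
\[
g_{k-1}=g_k+\delta_k\le2K\delta_k^{p'/2}.
\]
Using this inequality and then the concavity of $t\mapsto t^{1/p}$, we find
\[
\sqrt{\delta_k}\le(2K)^{1/p'}\,\frac{g_{k-1}-g_k}{g_{k-1}^{1/p'}}
\le p\,(2K)^{1/p'}\big(g_{k-1}^{1/p}-g_k^{1/p}\big).
\]
The right side is summable over all $k$. With \eqref{taustep}, this gives
$\sum_{k:\,\tau_k\in I}|\tau_k-\tau_{k-1}|<\infty$.
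However, $\{\tau_k\}$ crosses the middle third of $I$ infinitely often, with steps that tend to zero. Each sufficiently late crossing contributes at least $|I|/3$ to this sum, which is a contradiction.

For $j>k$, inequality \eqref{pair} and $F_j\le F_k$ now give
\[
\frac\mu p\|z^j-z^k\|^p\le\rho_kD+(\tau_j-\tau_k)^2 .
\]
As $\rho_k\to0$, the sequence is Cauchy and has a limit $z^*\in\Z$.

Finally, \eqref{one} with $z=z^k$ and $z'=z^*$ gives $F(z^*)\ge F_*$ in the limit. Lower semicontinuity gives the reverse inequality. Thus $F(z^k)\to F(z^*)$, and $z^*$ is critical.
\end{proof}

\subsection{Extensions}
Undersampled least squares terms are not strongly convex. The length is nevertheless finite if $\psi$ is polyhedral, for instance an $\ell_1$ norm or an anisotropic total variation. The error bound in the following proof is a standard application of Hoffman's lemma; compare \cite{BNPS}.

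\begin{proposition}{\bf (Least squares of any rank)}
Let $h(z)=\frac12\|\mathcal Az-\hat u\|^2$, and let $\psi$ be a maximum of finitely many affine functions. Then $\{z^k\}$ has finite length and converges to a critical point of $F$.
\end{proposition}
\begin{proof}
Below, $C$ denotes constants independent of $k$. Fix $k\ge1$. The function $\Phi(z)=h(z)+\Upsilon_k\psi(y)$ is nonnegative, convex and piecewise linear-quadratic, so it has a minimizer $\bar z$ \cite[Corollary 11.16]{RocW}. Put $G=\Phi(z^k)-\Phi(\bar z)$. Since $z^k\in\Z$, we have $\Upsilon_k\ge1/C$ and $\Phi(z^k)\le C$. Therefore $G\le C$ and $\|\mathcal A\bar z-\hat u\|\le C$. The optimality of $\bar z$ gives $\|\mathcal A(z^k-\bar z)\|^2\le2G$, and then
\[
\Upsilon_k\big(\psi(y^k)-\psi(\bar y)\big)=G+h(\bar z)-h(z^k)
\le G+\|\mathcal A\bar z-\hat u\|\,\|\mathcal A(z^k-\bar z)\|\le C\sqrt G .
\]
The polyhedron $\mathcal S=\{z:\mathcal Az=\mathcal A\bar z,\ \psi(y)\le\psi(\bar y)\}$ consists of minimizers of $\Phi$, and only its right-hand side depends on $k$. Lemma \ref{lem:hof} gives $\dist(z^k,\mathcal S)\le C\sqrt G$. Since $\partial\Phi(z^k)=\partial F(z^k)$, convexity yields $G\le\rho_k\dist(z^k,\mathcal S)$. It follows that $G\le C\rho_k^2\le C\delta_k$. By \eqref{tan},
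\[
F_k-F_j\le\Phi(z^k)-\Phi(z^j)+(\tau_j-\tau_k)^2\le C\delta_k+(\tau_j-\tau_k)^2 .
\]
Lemma \ref{lem:sel} now gives $\sum_k\sqrt{\delta_k}<\infty$, so the length is finite. The limit is critical by the last paragraph of the proof of Theorem \ref{thm:conv}.
\end{proof}

The proofs of Theorems \ref{thm:sum} and \ref{thm:conv} use only lower semicontinuity, \eqref{desc}, and \eqref{one} with some real Lipschitz function $\tau$. They therefore apply to every bounded sequence that satisfies the descent conditions \eqref{desc} of \cite{ABS}, including PALM with the exact proximal map. They also cover some problems with many composite terms.

\begin{corollary}{\bf (Several composite terms)}
Let $F=h+\sum_{j=1}^q\phi_j(\psi_j(y_j))$, where each pair $(\phi_j,\psi_j)$ satisfies Assumption \ref{a2}. Suppose that $h$ is quadratic and that the second smallest eigenvalue of its Hessian exceeds $\ell\nu^2$. Under the blockwise versions of Assumptions \ref{a1}(i) and \ref{a3}, every bounded run of the multi-block CPALM of \cite{Y} has finite length and converges to a critical point.
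\end{corollary}
\begin{proof}
The proof of Lemma \ref{lem:basic}, applied block by block, gives \eqref{desc} with $b=(q+1)M+\bar m+\ell\nu^2$. There are $\mu>0$ and a vector $e$ such that $\nabla^2h+2ee^{\sf T}\succeq(\ell\nu^2+\mu)I$. The error terms in the $q$ copies of \eqref{tan} add up to at most $\frac12\ell\nu^2\|z'-z\|^2$. Hence \eqref{one} holds with $p=2$ and $\tau(z)=\langle e,z\rangle$.
\end{proof}

\begin{remark}
With two composite terms, strong convexity of $h$ and \eqref{desc} are not enough for convergence. Let $\phi=\log(1+\cdot)$, and let $G$ be any function with Lipschitz gradient on a closed square in $]0,\infty[^2$. For small $c>0$, the function $h=cG-\phi(y_1)-\phi(y_2)$ is strongly convex on the square, and $F=cG$ there. This includes the planar examples on which gradient descent spirals without converging \cite{AMA,BL}.
\end{remark}

\section{Worst-Case Examples}\label{sec:low}
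Fix $p\in[2,\infty]$, $L>0$ and $\alpha,\beta>L$. We take $y\in\R$ and $x=(v,s)\in\mathbb C\times\R=\R^3$, with
\begin{equation}\label{model}
H(x,y)=\frac L2(y-s)^2,\qquad\psi(y)=|y|,\qquad A_k=I,\quad B_k=1,\quad\alpha_k=\alpha,\quad\beta_k=\beta .
\end{equation}
Let $\phi$ satisfy Assumption \ref{a2} and be $C^3$ near a point $\bar y>0$ at which $-L<\phi''(\bar y)<0$. The function $\log(1+\cdot)$ qualifies for every $L$. Choose $\kappa>0$ and an interval $J=[y_-,y_+]\subset\,]0,\infty[$ with $0<|J|\le1$, on which $\phi$ is $C^3$ and
\[
\kappa\le-\phi''\le L-\kappa .
\]

Let $\eps_1\ge\eps_2\ge\dots\ge0$ satisfy $\sum_k\eps_k^r\le1$. We shall construct a convex $f$ for which $\rho_k$ is at least a constant multiple of $\eps_k$. The minimizer of $f(\cdot,s)$ will turn rapidly around the origin as $s$ increases. A small drift of $y^k$ and $s^k$ then forces $v^k$ to follow a long spiral.

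The constants $c$, $C$ and those in $O(\cdot)$ depend only on $p,L,\alpha,\beta$ and $\phi$ (with $J$ and $\kappa$). We shall choose a small parameter $\eta_0\in\,]0,1]$ and then a large parameter $t_0$. Neither choice depends on $\{\eps_k\}$.

\subsection{The Scalar Iterates}
\begin{lemma}{\bf (A smooth envelope)}\label{lem:w}
There is a smooth, positive, decreasing function $w$ on $]0,\infty[$ with
\[
\int_0^\infty w\le|J|,\qquad w\le\frac1t,\qquad|w'|\le\frac{2w}t,\qquad|w''|\le\frac{6w}{t^2},
\]
such that $w(t)\ge ct^{-5/4}$ for $t\ge1$, and $w(t_0+k)\ge c(1+t_0)^{-2}\eps_k^r$ for $t_0\ge0$ and $k\ge1$.
\end{lemma}
\begin{proof}
Put $e_j=\eps_j^r+j^{-5/4}$, so that $\sum_je_j\le6$, and let
\[
w(t)=\frac{|J|}6\sum_{j\ge1}\frac{j\,e_j}{(t+j)^2}.
\]
The bounds on the integral and on the derivatives hold term by term, and $tw(t)\le\int_0^tw\le1$. Since $\{e_j\}$ decreases, the terms with $j\le k$ give $w(k)\ge|J|e_k/48$. Both lower bounds follow because $t^2w(t)$ is nondecreasing.
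\end{proof}

For $t>2$ define the bounded functions
\begin{align}
Y(t)&=y_-+\int_0^tw\ \in J,\notag\\
S(t)&=Y(t-1)+\frac1L\Big(\phi'\big(Y(t-1)\big)+\beta\big(Y(t)-Y(t-1)\big)\Big),\label{S}\\
\Theta(t)&=L\big(Y(t-1)-S(t-1)\big)-\alpha\big(S(t)-S(t-1)\big),\label{Th}
\end{align}
where the formulas for $Y$ and $S$ are also used for $t>0$ and $t>1$, respectively. We have $w(t-1)=w(t)(1+O(1/t))$ and $w^2\le w/t$. Differentiation therefore gives, for large $t$,
\[
S'(t)=\Big(1+\frac{\phi''(Y(t-1))}L+O(1/t)\Big)w(t),\qquad S''(t)=O\big(w(t)/t\big),
\]
and then
\[
\Theta'(t)=L\big(w(t)-S'(t)\big)+O\big(w(t)/t\big)=\big(-\phi''(Y(t-1))+O(1/t)\big)w(t).
\]
Thus, if $t_0$ is large enough, we have for all $t\ge t_0$
\begin{equation}\label{Sb}
\frac\kappa{2L}\,w\le S'\le w,\qquad|S''|\le\frac{Cw}t,\qquad\Theta'\ge\frac\kappa2\,S' .
\end{equation}
We put $t_k=t_0+k$, $y^k=Y(t_k)$, $s^k=S(t_k)$ and $s^\infty=\lim s^k$. By \eqref{S},
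\begin{equation}\label{yopt}
\phi'(y^k)+L(y^k-s^{k+1})+\beta(y^{k+1}-y^k)=0 .
\end{equation}
Since $y^k$ and $y^{k+1}$ are positive, this is the optimality condition for \eqref{ys}.

\subsection{A Rotating Convex Function}
Gradients on $\mathbb C$ are taken through the identification with $\R^2$. Fix a smooth function $\chi$ that equals $1$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. There is a constant $C_0$, depending only on $\chi$, such that
\[
\Xi(\xi)=\tfrac12|\xi-\xi_*|^2\chi(\xi/\Lambda)
\]
satisfies $\|\nabla^2\Xi\|\le C_0$ whenever $|\xi_*|\le\Lambda$. If $p<\infty$, let $\Pi(\xi)=2(C_0+1)|\xi|^p/p$. If $p=\infty$, let $\Pi$ be $0$ on the disc $|\xi|\le2$ and $+\infty$ outside it. Choose
\[
\xi_*=1+i+\nabla\Pi(1),\qquad\Lambda=\max\{2,|\xi_*|\},\qquad W=\Pi+\Xi .
\]
The function $\frac12\Pi+\Xi$ is $1$-strongly convex. Indeed, $\nabla^2\Xi=I$ for $|\xi|\le\Lambda$, and if $p<\infty$ then $\frac12\nabla^2\Pi\succeq(C_0+1)I$ for $|\xi|\ge1$. So $W$ is also $1$-strongly convex. Moreover, $\nabla W(1)=-i$. Fix $r_0\in\,]0,\frac12]$ such that
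\begin{equation}\label{r0}
\tfrac12\le|\nabla W(\xi)|\le2\qquad\text{for }|\xi-1|\le r_0 .
\end{equation}

Let $\vartheta=2/(3p-4)$, with $\vartheta=0$ for $p=\infty$. For $t\ge t_0$ define a radius, an angular speed and a rotating point by
\[
R=w^{\vartheta},\qquad\eta=\eta_0\,w^{2(1-\vartheta)/3},\qquad
\zeta(t)=R(t)\exp\Big(i\int_{t_0}^t\eta\Big).
\]
The exponents are chosen so that
\begin{equation}\label{scal}
\eta R=\eta_0w^{1/r},\qquad\eta^{3/2}R=\eta_0^{3/2}w,\qquad\eta=\eta_0R^{p-2}\ \text{ if }p<\infty .
\end{equation}
Since $w\le1$, we have $R\le1$ and $\eta\le\eta_0$. Also $t\eta\ge\eta_0tw^{2/3}\ge c\eta_0t^{1/6}$. Once $\eta_0$ is fixed, we can thus make $t\eta(t)$ as large as we wish on $[t_0,\infty[$ by increasing $t_0$. In particular, we assume $t\eta\ge1$.

Define $P=\alpha\eta_0\Pi$, and define $E$ on $\mathbb C\times[s^0,s^\infty]$ by
\[
E\big(v,S(t)\big)=\alpha\eta(t)R(t)^2\,\Xi\big(v/\zeta(t)\big),\qquad E(v,s^\infty)=0 .
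\]
The function $E$ is continuous because $\eta R^2\to0$. By \eqref{scal} if $p<\infty$, and because $R=1$ if $p=\infty$,
\begin{equation}\label{PE}
P(v)=\alpha\eta R^2\,\Pi(v/\zeta),\qquad P(v)+E\big(v,S(t)\big)=\alpha\eta R^2\,W(v/\zeta).
\end{equation}

\begin{lemma}{\bf (Curvature bounds)}\label{lem:E}
At $s=S(t)$, $t\ge t_0$, we have for all $v$
\begin{equation}\label{Eb}
|E|+|\partial_sE|\le C,\qquad|\nabla_v\partial_sE|\le C\eta_0^{3/2}\sqrt\eta,\qquad|\partial_s^2E|\le C\eta_0^3 .
\end{equation}
If $\eta_0$ is small enough, then $\frac12P+E+\frac\kappa{16}s^2$ is convex on $\mathbb C\times[s^0,s^\infty]$.
\end{lemma}
\begin{proof}
Write $\widetilde E(v,t)=E(v,S(t))$. By Lemma \ref{lem:w} and $1/t\le\eta$, the logarithmic derivatives of $\eta R^2$ and of $\zeta$ are $O(\eta)$, and their derivatives are $O(\eta^2)$. As $\Xi$ is smooth with compact support,
\[
|\partial_t\widetilde E|\le C\eta^2R^2,\qquad|\nabla_v\partial_t\widetilde E|\le C\eta^2R,\qquad|\partial_t^2\widetilde E|\le C\eta^3R^2 .
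\]
We have $\partial_sE=\partial_t\widetilde E/S'$ and $\partial_s^2E=\partial_t^2\widetilde E/(S')^2-S''\partial_t\widetilde E/(S')^3$. So \eqref{Sb} gives
\[
|\partial_sE|\le C\frac{\eta^2R^2}w,\qquad|\nabla_v\partial_sE|\le C\frac{\eta^2R}w,\qquad|\partial_s^2E|\le C\frac{\eta^3R^2}{w^2}.
\]
The second identity in \eqref{scal} turns these bounds into \eqref{Eb}.

In the interior of its domain, the function $\frac12P+E=\alpha\eta R^2(\frac12\Pi+\Xi)(v/\zeta)$ is $C^2$, and its Hessian in $v$ is at least $\alpha\eta I$. Its full Hessian in a direction $(\dot v,\dot s)$ is therefore at least
\[
\alpha\eta|\dot v|^2-C\eta_0^{3/2}\sqrt\eta\,|\dot v|\,|\dot s|-C\eta_0^3\dot s^2\ \ge\ -C'\eta_0^3\,\dot s^2 .
\]
Take $C'\eta_0^3\le\kappa/8$. Convexity extends to the boundary of the domain by continuity.
\end{proof}

Let $v^0=\zeta(t_0)$, and for $k\ge1$ let
\begin{equation}\label{vdef}
v^k=\arg\min_v\Big\{P(v)+E(v,s^k)+\frac\alpha2|v-v^{k-1}|^2\Big\}.
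\end{equation}

\begin{lemma}{\bf (The spiral)}\label{lem:v}
If $\eta_0\le r_0$ and $t_0$ is large enough, then $|v^k/\zeta(t_k)-1|\le r_0$ for all $k\ge0$, and
\begin{equation}\label{vstep}
\tfrac12\eta(t_k)R(t_k)\le|v^k-v^{k-1}|\le2\eta(t_k)R(t_k)\qquad(k\ge1).
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi_k=v^k/\zeta(t_k)$, so that $\xi_0=1$. Fix $k\ge1$, and write $\eta=\eta(t_k)$ and $q=\zeta(t_{k-1})/\zeta(t_k)$. Lemma \ref{lem:w} gives $q=e^{-i\eta}(1+O(1/t_k))$. By \eqref{PE} and $\nabla W(1)=-i$,
\[
\xi_k=\prox_{\eta W}(q\xi_{k-1}),\qquad1=\prox_{\eta W}(1-i\eta).
\]
If $|\xi_{k-1}-1|\le r_0$, it follows that
\[
(1+\eta)|\xi_k-1|\le|q|\,|\xi_{k-1}-1|+|q-1+i\eta|\le r_0+\frac{\eta^2}2+\frac C{t_k}.
\]
We have $\eta\le r_0$, and $C/t_k\le r_0\eta/2$ for all $k$ if $t_0$ is large. The right side is then at most $(1+\eta)r_0$, which completes the induction. Finally,
\[
v^k-v^{k-1}=\zeta(t_k)(\xi_k-q\xi_{k-1})=-\zeta(t_k)\,\eta\,\nabla W(\xi_k),
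\]
so \eqref{vstep} follows from \eqref{r0}.
\end{proof}

\subsection{Optimality of the Exponent}
\begin{theorem}{\bf (Every admissible rate occurs)}\label{thm:low}
For the data \eqref{model}, there are $c_*,D,\Delta,\mu,\ell>0$, depending only on $p,L,\alpha,\beta$ and $\phi$, with the following property. For every nonincreasing sequence $\eps_k\ge0$ with $\sum_{k\ge1}\eps_k^r\le1$, there are a convex function $f$ on $\R^3$ and a starting point such that the CPALM run is bounded, satisfies Assumptions \ref{a1}--\ref{a3} with these constants, and has
\[
\rho_k\ge c_*\eps_k,\qquad\|z^k-z^{k-1}\|\ge c_*\eps_k\qquad(k\ge1).
\]
If $p=\infty$, this run does not converge.
\end{theorem}
\begin{proof}
\emph{Definition of $f$.} For $k\ge1$ put $\pi_k=\Theta(t_k)-\partial_sE(v^k,s^k)$. To estimate the change in $\partial_sE$, we first change $s$ and then $v$. By \eqref{Eb} and \eqref{vstep},
\begin{align*}
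\big|\partial_sE(v^{k+1},s^{k+1})-\partial_sE(v^k,s^k)\big|
&\le C\eta_0^3(s^{k+1}-s^k)+C\eta_0^{3/2}\,(\eta^{3/2}R)(t_{k+1})\\
&\le C'\eta_0^3(s^{k+1}-s^k).
\end{align*}
The last step uses \eqref{scal} and $s^{k+1}-s^k\ge\frac\kappa{2L}w(t_{k+1})$. We now fix $\eta_0$ so small that $C'\eta_0^3\le\kappa/4$ and Lemmas \ref{lem:E} and \ref{lem:v} apply, and then we fix $t_0$. By \eqref{Sb},
\[
\pi_{k+1}-\pi_k\ge\frac\kappa4(s^{k+1}-s^k),\qquad|\pi_k|\le C .
\]
Let $\theta'$ be the continuous function on $[s^0,s^\infty]$ that equals $\pi_k$ at $s^k$ for $k\ge1$, is affine between these points, and has slope $\kappa/4$ on $[s^0,s^1]$. Let $\theta$ be its primitive with $\theta(s^0)=0$. Define
\[
f(v,s)=P(v)+E(v,s)+\theta(s)\quad\text{for }s\in[s^0,s^\infty],\qquad f(v,s)=+\infty\quad\text{otherwise}.
\]

\emph{The assumptions.} The function $f$ is proper and lower semicontinuous. Since $\theta-\frac\kappa8s^2$ is convex, Lemma \ref{lem:E} shows that
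\begin{equation}\label{fconv}
f-\tfrac12P-\tfrac\kappa{16}s^2\quad\text{is convex.}
\end{equation}
In particular, $f$ is convex. Take $z^0=(v^0,s^0,y^0)$, so that $F(z^0)\le C$. On $\dom F$ we have $|s|\le C$ and $F\ge P(v)+\frac L2(y-s)^2-C$. Hence $\{F\le F(z^0)\}$ lies in a closed ball $\Z$ that does not depend on $\{\eps_k\}$. This ball contains the run, since neither half-step increases $F$, and it provides $D$, $\Delta$ and $\ell$.

If $p<\infty$, then by \eqref{fconv} the function $h$ is the sum of a convex function and
\[
\tfrac12P(v)+\tfrac\kappa{16}s^2+\tfrac L2(y-s)^2 .
\]
Here $P$ is a positive multiple of $|v|^p$, and the quadratic form in $(s,y)$ is positive definite. This gives \eqref{uc} on $\Z$ with a fixed $\mu>0$. The remaining assumptions hold with $L_1=L_2=L$, $M=2L$, $\nu=1$, $2a=\min\{\alpha,\beta\}-L$ and $\bar m=\max\{\alpha,\beta\}$.

\emph{The iterates.} For $k\ge1$, the point $x^k=(v^k,s^k)$ is interior to $\dom f$, and $f$ is $C^1$ near it. By \eqref{vdef}, the choice of $\pi_k$, and \eqref{Th},
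\[
\nabla_vf(x^k)=-\alpha(v^k-v^{k-1}),\qquad
\partial_sf(x^k)=\Theta(t_k)=L(y^{k-1}-s^{k-1})-\alpha(s^k-s^{k-1}).
\]
These are the optimality conditions for \eqref{xs}, and \eqref{yopt} is the one for \eqref{ys}. Both subproblems are strongly convex, so $z^k=(v^k,s^k,y^k)$ is the CPALM run from $z^0$.

\emph{The lower bounds.} The function $F$ is $C^1$ near $z^k$, and $\nabla_vF=\nabla_vf$. Hence $\rho_k\ge\alpha|v^k-v^{k-1}|$. By \eqref{vstep}, \eqref{scal} and Lemma \ref{lem:w},
\[
|v^k-v^{k-1}|\ge\tfrac12\eta_0\,w(t_0+k)^{1/r}\ge c\,\eta_0(1+t_0)^{-2/r}\eps_k .
\]
This proves both inequalities.

If $p=\infty$, then $R=1$ and $|v^k-\zeta(t_k)|\le\frac12$. The argument of $\zeta(t_k)$ tends to infinity because $\eta\ge1/t$, and its increments tend to zero. Both $1$ and $-1$ are therefore cluster points of $\{\zeta(t_k)\}$, so $\{v^k\}$ does not converge.
\end{proof}

\begin{corollary}{\bf (Exact rates)}\label{cor:exact}
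Fix $p\in[2,\infty]$, and consider bounded CPALM runs under Assumptions \ref{a1}--\ref{a3}.
\begin{itemize}
\item[(i)] A positive nonincreasing sequence $\{\eps_k\}$ satisfies $\inf_{k\ge1}\rho_k/\eps_k>0$ for some run if and only if $\sum_k\eps_k^r<\infty$.
\item[(ii)] Over all runs with the constants of Theorem \ref{thm:low}, in all dimensions, the supremum of $\min_{1\le k\le N}\rho_k$ is $\Theta(N^{-1/r})$.
\item[(iii)] If $2<p<\infty$, there is a run that converges and has infinite length.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorems \ref{thm:sum} and \ref{thm:low} after rescaling the sequence. For (ii), apply the same theorems with $\eps_k=N^{-1/r}$ for $k\le N$ and $\eps_k=0$ for $k>N$. For (iii), we have $r>1$, so Theorem \ref{thm:low} applies to a small multiple of $1/k$. The resulting run converges by Theorem \ref{thm:conv}.
\end{proof}

\begin{remark}
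Assuming the KL property does not improve the worst-case complexity $\Theta(\eps^{-3/2})$ of the convex case. Take the example with $p=\infty$, and replace $f$ on its domain by the maximum of its tangent planes at $x^1,\dots,x^N$. By \eqref{fconv}, only the $k$th plane is active at $x^k$. The first $N$ iterates and residuals are therefore unchanged. The planes have bounded slopes and $\dom f$ is bounded, so $D$ and $\Delta$ stay bounded independently of $N$. For $\phi=\log(1+\cdot)$, the new objective is definable in the real exponential field, and hence it is a KL function \cite{BDLS}.
\end{remark}

\section{Concluding Remarks}\label{sec:end}
We have determined how slowly CPALM can approach stationarity when $\phi$ is the only nonconvex ingredient. The summability exponent is $3/2$ for convex $f+H$, and it decreases to $1$ under strong convexity. Uniform convexity of any finite order makes the KL assumption unnecessary for convergence. Among these orders, only $p=2$ guarantees finite length.

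Two questions remain open. We do not know whether strict convexity of $f+H$ is enough for convergence. We also do not know whether the exponent $3/2$ is attained, with dimension-free constants, when $f+H$ is quadratic and $\psi$ is a norm.

\begin{thebibliography}{99}
\small
\bibitem{AKZ} H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, \emph{On the rate of convergence of the difference-of-convex algorithm (DCA)}, J. Optim. Theory Appl., 202 (2024), pp. 475--496.
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp. 531--547.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp. 91--129.
\bibitem{BN} S. M. Bates and A. Norton, \emph{On sets of critical values in the real line}, Duke Math. J., 83 (1996), pp. 399--413.
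\bibitem{BT} A. Beck and L. Tetruashvili, \emph{On the convergence of block coordinate descent type methods}, SIAM J. Optim., 23 (2013), pp. 2037--2060.
\bibitem{BL} M. Besan\c{c}on and T. Q. Le, \emph{On the iterate convergence of AdaGrad for generalized smooth convex optimization}, arXiv:2608.00482, 2026.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp. 556--572.
\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, \emph{Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), pp. 3319--3363.
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, \emph{From error bounds to the complexity of first-order descent methods for convex functions}, Math. Program., 165 (2017), pp. 471--507.
\bibitem{BP} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, Math. Program., 195 (2022), pp. 553--603.
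\bibitem{PALM} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp. 459--494.
\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint, \emph{On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems}, SIAM J. Optim., 20 (2010), pp. 2833--2852.
\bibitem{HR} J. K. Hale and G. Raugel, \emph{Convergence in gradient-like systems with applications to PDE}, Z. Angew. Math. Phys., 43 (1992), pp. 63--124.
\bibitem{Hof} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263--265.
\bibitem{KW} K. Khamaru and M. J. Wainwright, \emph{Convergence guarantees for a class of non-convex and non-smooth optimization problems}, arXiv:1804.09629, 2018.
\bibitem{N} Yu. Nesterov, \emph{Accelerating the cubic regularization of Newton's method on convex problems}, Math. Program., 112 (2008), pp. 159--181.
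\bibitem{ODBP} P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock, \emph{On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision}, SIAM J. Imaging Sci., 8 (2015), pp. 331--372.
\bibitem{OBF} J. P. Oliveira, J. M. Bioucas-Dias, and M. A. T. Figueiredo, \emph{Adaptive total variation image deblurring: a majorization--minimization approach}, Signal Process., 89 (2009), pp. 1683--1693.
\bibitem{RW} A. Repetti and Y. Wiaux, \emph{Variable metric forward-backward algorithm for composite minimization problems}, SIAM J. Optim., 31 (2021), pp. 1215--1241.
\bibitem{RocW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{V} S. A. Vavasis, \emph{Approximation algorithms for indefinite quadratic programming}, Math. Program., 57 (1992), pp. 279--311.
\bibitem{Y} M. Yashtini, \emph{Variable metric composite proximal alternating linearized minimization for nonconvex nonsmooth optimization}, arXiv:2209.06799, 2022.
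\bibitem{Yom} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983), pp. 495--515.
\end{thebibliography}
\end{document}
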